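\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Mp}[1]{\mathcal{M}_+(#1)}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inp}[2]{\langle}{\rangle}{#1, #2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}

\title{\LARGE \bf Certifying the Distance to Unsafe Sets with \\ Finitely Many Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of a theorem of Miller and Sznaier: the smallest distance between the trajectories of a Lipschitz system and an unsafe set is the common value of a linear program in measures and of its dual. Earlier proofs rest on mollification or on a superposition principle, together with infinite-dimensional duality. Here a dual solution of any value below the distance is given by one formula that involves finitely many trajectories. Its feasibility follows from the Lipschitz inequality and the product rule. The non-return assumption of the original theorem is not needed. Strong duality, polynomial certificates and convergence of the semidefinite hierarchy are consequences.
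\end{abstract}

\section{Introduction}
\label{sec:intro}

The safety of a dynamical system can be measured by how near its trajectories come to an unsafe set $X_u$. Let $x(t \mid z)$ be the solution of $\dot x = f(t,x)$ that starts from a point $z$ of an initial set $X_0$. Trajectories are followed up to a horizon $T$, for as long as they stay in a state space $X \supseteq X_0$. A pair $(t,z) \in [0,T] \times X_0$ is therefore called \emph{admissible} if $x(s \mid z) \in X$ for all $s \in [0,t]$. The distance of closest approach for a cost $c$ is
\begin{equation}
\label{eq:dist_traj}
P^* = \inf \{\, c(x(t \mid z), y) \ : \ (t,z) \text{ admissible}, \ y \in X_u \,\}.
\end{equation}

Miller and Sznaier \cite{miller} relax \eqref{eq:dist_traj} to a Linear Program (LP) in measures with value $p^*$, whose dual LP in functions has value $d^*$. Their main theorem \cite[Theorems 3.2 and 3.3]{miller} is that
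\[ d^* = p^* = P^*. \]
It is the reason why their hierarchy of Semidefinite Programs (SDPs) converges to the true distance. The inequalities $d^* \le p^* \le P^*$ are routine. The difficulty is to find, for each $\gamma < P^*$, a \emph{differentiable} auxiliary function that certifies the bound $\gamma$. The obvious candidate is the value function of \eqref{eq:dist_traj}, which need not be differentiable and can be discontinuous when trajectories leave $X$.

Exactness of such relaxations goes back to Lewis and Vinter \cite{lewis}, who use measure theory and convex duality. Fantuzzi and Goluskin \cite[Appendix D]{fantuzzi} give a simpler proof by mollification, for trajectories that remain in $X$. The proof in \cite{miller} modifies that construction by stopping trajectories at $\partial X$, and takes $p^* = d^*$ from an abstract duality theorem \cite[Theorem 2.6]{tacchi}. A second route proves $p^* = P^*$ by decomposing the feasible measures into trajectories \cite{henrion}. Sehnalov\'a and Korda \cite[Theorem 1]{sehnalova} give a recent superposition principle of this kind for stopped, state-constrained trajectories. That route also needs a duality theorem to reach $d^*$. Converse theorems for barrier certificates \cite{ratschan, li} address a closely related existence question.

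The proof in this paper combines familiar devices. Covering $X_0$ by finitely many balls and enclosing the trajectories from each ball in a tube is the method of simulation-based verification \cite{girard, duggirala}, which is the closest earlier idea. Barrier certificates for monotone systems are built from finitely many trajectories in \cite{galarza}. The squared distance to a solution is the classical tool for uniqueness, and is used in \cite{chhatoi} to exclude a relaxation gap for a single initial condition. Integral penalties for state constraints are standard in optimal control \cite{capuzzo}, as are products of cutoffs in the construction of partitions of unity.

This paper contributes:
\begin{itemize}
\item A $C^1$ tube function \eqref{eq:tube} whose Lie derivative is nonpositive on all of $[0,T] \times X$, and which vanishes only on the admissible part of one trajectory
\item A formula \eqref{eq:v} that joins finitely many tube functions into an exactly feasible auxiliary function
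\item A resulting proof of $d^* = p^* = P^*$ that uses no value function, mollifier, decomposition of measures or separation theorem
\end{itemize}

Section \ref{sec:prelim} fixes notation and states the classical facts that are used. Section \ref{sec:distance} proves the main theorem. Section \ref{sec:finite} deduces convergence of the SDPs, and Section \ref{sec:shape} treats moving shapes. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The Euclidean norm is $\norm{\cdot}$, and $\dist(x,X) = \inf_{x' \in X} \norm{x - x'}$. The finite nonnegative Borel measures on a compact set $S$ form the cone $\Mp{S}$, and $\inp{\phi}{\mu} = \int \phi \, d\mu$. The Dirac measure at $s$ is $\delta_s$. The Lie derivative of a $C^1$ function $v(t,x)$ is
\[ \Lie_f v = \partial_t v + f \cdot \nabla_x v. \]
Members of $C^1([0,T] \times X)$ are restrictions of functions that are $C^1$ near $[0,T] \times X$. The auxiliary functions constructed below are $C^1$ on all of $\R^{1+n}$.

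For a set $\K = \{x : g_1(x) \ge 0, \ldots, g_N(x) \ge 0\}$ described by polynomials, $\Sigma[\K]$ is the set of polynomials $\sigma_0 + \sum_k \sigma_k g_k$ in which every $\sigma_k$ is a Sum of Squares (SOS). Requiring every summand to have degree at most $2d$ gives $\Sigma[\K]_{\le 2d}$. The set $\K$ is \emph{Archimedean} if $R - \norm{x}^2 \in \Sigma[\K]$ for some $R$.

\subsection{Classical Facts}

The main theorem uses only F1 and F2, whose purpose is to supply the trajectories. F3 and F4 enter in the passage to polynomials and SDPs.

\begin{enumerate}
\item[F1] An $\ell$-Lipschitz real function $\phi$ on a nonempty set $S \subseteq \R^m$ has the $\ell$-Lipschitz extension $a \mapsto \inf_{b \in S} (\phi(b) + \ell \norm{a-b})$ to $\R^m$ \cite{mcshane}.
\item[F2] If $f : \R^{1+n} \to \R^n$ is Lipschitz, then $\dot x = f(t,x)$, $x(0) = z$ has a unique solution on $\R$. It is $C^1$ in $t$ and continuous in $(t,z)$ (Picard--Lindel\"of).
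\item[F3] A continuous function on a compact set $S \subset \R^m$ is a uniform limit of polynomials. For a function in $C^1(\R^m)$, the polynomials can be chosen so that the first derivatives also converge uniformly on $S$ (Weierstrass; see \cite[Theorem 1.1.2]{llavona}).
\item[F4] A polynomial that is strictly positive on an Archimedean set $\K$ belongs to $\Sigma[\K]$ \cite{putinar}.
\end{enumerate}

\section{Distance Estimation Program}
\label{sec:distance}

\subsection{Assumptions}

The hypotheses are the first three of \cite{miller}:
\begin{enumerate}
\item[A1] The horizon $T$ is finite, the sets $X_0, X, X_u \subset \R^n$ are nonempty and compact, and $X_0 \subseteq X$.
\item[A2] The vector field $f$ is Lipschitz on $[0,T] \times X$.
\item[A3] The cost $c$ is continuous on $X \times X_u$.
\end{enumerate}

Extend each component of $f$ to $\R^{1+n}$ by F1, and let $L$ be a Lipschitz constant of the extended field. By F2, $x(t \mid z)$ exists for all $t$. By uniqueness, the admissible pairs and the value $P^*$ do not depend on the extension. The point-set cost $c(x; X_u) = \min_{y \in X_u} c(x,y)$ is continuous on $X$, because $c$ is uniformly continuous.

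\begin{remark}
\label{rmk:A4}
The fourth assumption A4 of \cite{miller} is that a trajectory which touches $\partial X$ lies outside $X$ at all later times. Under A4, a pair $(t,z)$ is admissible exactly when $x(t \mid z) \in X$. Hence \eqref{eq:dist_traj} is the problem of \cite{miller}, in which the state is restricted to $X$. Assumption A4 is not used below.
\end{remark}

\subsection{Measure Program}

The measure LP of \cite{miller} has an initial measure $\mu_0$, a stopping measure $\mu_p$, an occupation measure $\mu$ and a joint measure $\eta$:
\begin{subequations}
\label{eq:meas}
\begin{align}
p^* = \inf \ & \inp{c}{\eta} \\
& \inp{w(x)}{\eta} = \inp{w(x)}{\mu_p} && \forall w \in C(X) \label{eq:meas_marg} \\
& \inp{v}{\mu_p} = \inp{v(0,\cdot)}{\mu_0} + \inp{\Lie_f v}{\mu} && \forall v \in C^1([0,T] \times X) \label{eq:meas_liou} \\
& \inp{1}{\mu_0} = 1 \\
& \mu_0 \in \Mp{X_0}, \quad \eta \in \Mp{X \times X_u} \\
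& \mu_p, \ \mu \in \Mp{[0,T] \times X}.
\end{align}
\end{subequations}

\begin{lem}
\label{lem:lower}
Under A1--A3, the infimum \eqref{eq:dist_traj} is attained and \eqref{eq:meas} has a feasible point of cost $P^*$. In particular, $p^* \le P^*$.
\end{lem}
\begin{proof}
The admissible pairs are the zeros in $[0,T] \times X_0$ of the continuous function $\int_0^t \dist(x(s \mid z), X) \, ds$. They form a compact set that contains $\{0\} \times X_0$, so \eqref{eq:dist_traj} has a minimizer $(t^*, z^*, y^*)$. Put $x^* = x(t^* \mid z^*)$. As in \cite{miller}, take
\[ \mu_0 = \delta_{z^*}, \qquad \mu_p = \delta_{(t^*,x^*)}, \qquad \eta = \delta_{(x^*,y^*)}, \qquad \inp{\phi}{\mu} = \int_0^{t^*} \phi(s, x(s \mid z^*)) \, ds. \]
Constraint \eqref{eq:meas_liou} is the fundamental theorem of calculus. The other constraints are immediate, and the cost is $c(x^*,y^*) = P^*$.
\end{proof}

\subsection{Function Program}

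The dual LP is posed over $\gamma \in \R$, $v \in C^1([0,T] \times X)$ and $w \in C(X)$:
\begin{subequations}
\label{eq:cont}
\begin{align}
d^* = \sup \ & \gamma \\
& v(0,x) \ge \gamma && \forall x \in X_0 \label{eq:cont_init} \\
& c(x,y) \ge w(x) && \forall (x,y) \in X \times X_u \label{eq:cont_cw} \\
& w(x) \ge v(t,x) && \forall (t,x) \in [0,T] \times X \label{eq:cont_wv} \\
& \Lie_f v(t,x) \ge 0 && \forall (t,x) \in [0,T] \times X. \label{eq:cont_lie}
\end{align}
\end{subequations}
Weak duality $d^* \le p^*$ holds because any feasible points of \eqref{eq:meas} and \eqref{eq:cont} satisfy
\begin{equation}
\label{eq:weak}
\gamma \le \inp{v(0,\cdot)}{\mu_0} \le \inp{v}{\mu_p} \le \inp{w}{\mu_p} = \inp{w}{\eta} \le \inp{c}{\eta}.
\end{equation}

It remains to construct feasible points of \eqref{eq:cont}. Set $\lambda = 2L+1$, and define the \emph{tube function} of a point $z \in X_0$ by
\begin{equation}
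\label{eq:tube}
q_z(t,x) = e^{-\lambda t} \norm{x - x(t \mid z)}^2 + \int_0^t e^{-\lambda s} \dist(x(s \mid z), X)^2 \, ds.
\end{equation}
The first term measures the separation from the trajectory, and the second records whether that trajectory has left $X$. Since $x(t \mid z)$ is $C^1$ in $t$ and the integrand is continuous, $q_z \in C^1(\R^{1+n})$. At the initial time, $q_z(0,x) = \norm{x-z}^2$.

\begin{lem}
\label{lem:tube}
For all $z \in X_0$ and $(t,x) \in [0,T] \times X$:
\begin{enumerate}
\item[(a)] $\Lie_f q_z(t,x) \le 0$;
\item[(b)] $q_z(t,x) > 0$, unless $(t,z)$ is admissible and $x = x(t \mid z)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $u = x - x(t \mid z)$. Then $\dist(x(t \mid z), X) \le \norm{u}$ because $x \in X$, and so
\begin{align*}
e^{\lambda t} \Lie_f q_z(t,x) &= -\lambda \norm{u}^2 + 2u \cdot \big(f(t,x) - f(t, x(t \mid z))\big) + \dist(x(t \mid z), X)^2 \\
&\le (-\lambda + 2L + 1) \norm{u}^2 = 0.
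\end{align*}
This is (a). For (b), both terms of \eqref{eq:tube} are nonnegative. The first vanishes only if $u = 0$. The second vanishes only if $x(s \mid z)$ lies in the closed set $X$ for all $s \in [0,t]$.
\end{proof}

\begin{theorem}
\label{thm:main}
Under A1--A3, every $\gamma < P^*$ is the value of a feasible point of \eqref{eq:cont}. Consequently $d^* = p^* = P^*$, and the infimum in \eqref{eq:meas} is attained.
\end{theorem}
\begin{proof}
Take $w(x) = c(x; X_u)$, which satisfies \eqref{eq:cont_cw}, and consider the compact set
\[ B = \{(t,x) \in [0,T] \times X : w(x) \le \gamma\}. \]
Every admissible pair has $w(x(t \mid z)) \ge P^* > \gamma$, so each $q_z$ is positive on $B$ by Lemma \ref{lem:tube}(b). For each $z \in X_0$, choose $r_z > 0$ with $q_z \ge 2 r_z$ on $B$. By compactness, there is a finite set $F \subseteq X_0$ such that the balls $\{x : \norm{x-z}^2 < r_z\}$ with $z \in F$ cover $X_0$.

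Let $h : \R \to [0,1]$ be a nondecreasing $C^1$ function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $M = \max_{x \in X} \abs{\gamma - w(x)}$, define the $C^1$ function
\begin{equation}
\label{eq:v}
v(t,x) = \gamma - M \prod_{z \in F} h\!\left( \frac{q_z(t,x)}{r_z} \right).
\end{equation}
It satisfies the three remaining constraints:
\begin{itemize}
\item Each $x \in X_0$ has $q_z(0,x) = \norm{x-z}^2 < r_z$ for some $z \in F$. That factor vanishes, so $v(0,x) = \gamma$. This gives \eqref{eq:cont_init}.
\item On $B$ every factor equals $1$, so $v = \gamma - M \le w$. On the rest of $[0,T] \times X$ we have $v \le \gamma < w$. This gives \eqref{eq:cont_wv}.
\item Since $h, h' \ge 0$, the product rule expresses $\Lie_f v$ as a sum of the terms $-\Lie_f q_z$ with nonnegative coefficients. Lemma \ref{lem:tube}(a) gives \eqref{eq:cont_lie}.
\end{itemize}
Thus $P^* \le d^*$. By \eqref{eq:weak} and Lemma \ref{lem:lower}, $d^* \le p^* \le P^*$. The three values agree, and the measures of Lemma \ref{lem:lower} are optimal.
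\end{proof}

\begin{remark}
No smoothing is needed because the points $z \in F$ are fixed. Trajectories are differentiated only in time, never with respect to their initial condition, and $w$ is not differentiated at all. By comparison, the function that \cite{miller} obtains from \cite[Appendix D]{fantuzzi} meets the constraints only up to error terms, which must be estimated and then compensated. That A4 can be dropped may also be deduced from superposition \cite{sehnalova} and abstract duality. Here it costs only the integral term in \eqref{eq:tube}.
\end{remark}

\begin{remark}
The attainment of optima stated in \cite[Theorem 3.2]{miller} has to be read as attainment in the measure program. The supremum in \eqref{eq:cont} can be unattained even under A1--A4. Take $X = [-1,1]$, $X_0 = \{0\}$, $X_u = \{-1,1\}$, $f = 0$ and $c(x,y) = \abs{x-y}$, so that $P^* = 1$. Feasibility with $\gamma = 1$ requires $v(0,0) \ge 1$ and $v(0,x) \le 1 - \abs{x}$, which rules out differentiability at $x = 0$.
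\end{remark}

The polynomial version \cite[Corollary 3.1]{miller} follows by the usual perturbation argument \cite{fantuzzi, miller}.

\begin{cor}
\label{cor:poly}
Under A1--A3, for every $\delta > 0$ there are polynomials $\bar v(t,x)$ and $\bar w(x)$ that satisfy \eqref{eq:cont_init}--\eqref{eq:cont_lie} strictly with $\gamma = P^* - \delta$.
\end{cor}
\begin{proof}
Let $v \in C^1(\R^{1+n})$ and $w$ be the functions constructed above for the value $P^* - \delta/2$, and put $\epsilon = \delta/(2T+6)$. The triple
\[ \big( P^* - \delta, \quad v - \epsilon (T + 2 - t), \quad w - \epsilon \big) \]
satisfies each of the four inequalities with slack at least $\epsilon$. Since $f$ is bounded on $[0,T] \times X$, the inequalities stay strict when the two functions are replaced by close enough polynomial approximations from F3.
\end{proof}

\section{Finite-Dimensional Programs}
\label{sec:finite}

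Suppose in addition to A1 that $f$ and $c$ are polynomial and that $X_0$, $X$ and $X_u$ are Archimedean. Describe $[0,T]$ by $t(T-t) \ge 0$. This description is Archimedean because $T^2 - t^2 = (T-t)^2 + 2t(T-t)$. Adding certificates shows that $[0,T] \times X$ and $X \times X_u$ are Archimedean as well.

For $2d \ge \deg c$, let $\tilde d = d + \lfloor \deg(f)/2 \rfloor$. The degree-$d$ SOS program is posed over $\gamma \in \R$ and polynomials $v, w$ of degree at most $2d$:
\begin{subequations}
\label{eq:sos}
\begin{align}
d_d^* = \sup \ & \gamma \\
& v(0,\cdot) - \gamma \in \Sigma[X_0]_{\le 2d}, && c - w \in \Sigma[X \times X_u]_{\le 2d}, \\
& w - v \in \Sigma[[0,T] \times X]_{\le 2d}, && \Lie_f v \in \Sigma[[0,T] \times X]_{\le 2\tilde d}.
\end{align}
\end{subequations}
The degree-$d$ moment program, with value $p_d^*$, replaces each measure in \eqref{eq:meas} by a linear functional on polynomials of degree at most $2d$ (at most $2 \tilde d$ for $\mu$). Each functional must be nonnegative on the corresponding cone in \eqref{eq:sos}, which says that its moment and localizing matrices are positive semidefinite. Constraints \eqref{eq:meas_marg} and \eqref{eq:meas_liou} are imposed for polynomials of degree at most $2d$. These are the SDPs of \cite[Section 4]{miller}, up to conventions for rounding degrees that do not affect the argument.

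\begin{theorem}
\label{thm:sdp}
The bounds $d_d^*$ and $p_d^*$ are nondecreasing in $d$, and both converge to $P^*$.
\end{theorem}
\begin{proof}
A feasible point of \eqref{eq:sos} stays feasible at higher degrees, and feasible functionals restrict to feasible functionals at lower degrees. This gives monotonicity. The chain \eqref{eq:weak} holds for the truncated programs, and the measures of Lemma \ref{lem:lower} define feasible functionals. Hence $d_d^* \le p_d^* \le P^*$. Given $\delta > 0$, F4 shows that the polynomials of Corollary \ref{cor:poly} are feasible for \eqref{eq:sos} once $d$ is large. For such $d$ we have $d_d^* \ge P^* - \delta$.
\end{proof}

This recovers \cite[Theorem 4.1]{miller}. The equality $p_d^* = d_d^*$ at a fixed degree is a separate statement about SDPs, which is neither used nor reproved here.

\section{Shape Safety}
\label{sec:shape}

In \cite[Section 6]{miller}, an orientation $\omega \in \Omega$ starts in $\Omega_0 \subseteq \Omega$ and follows $\dot \omega = f(t,\omega)$. A map $A : S \times \Omega \to X$ places each point $s$ of a shape $S$ in the state space. The distance $P^*$ is now the infimum of $c(A(s; \omega(t \mid z)), y)$ over $s \in S$, $y \in X_u$ and the pairs $(t,z)$ that are admissible for $(\Omega_0, \Omega)$.

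In both LPs, the objects $\mu_0, \mu_p, \mu, v$ are defined on orientations. The measure program gains a variable $\mu_s \in \Mp{S \times \Omega}$, and \eqref{eq:meas_marg} becomes
\[ \inp{\zeta}{\mu_p} = \inp{\zeta}{\mu_s} \quad \forall \zeta \in C(\Omega), \qquad \inp{w \circ A}{\mu_s} = \inp{w}{\eta} \quad \forall w \in C(X). \]
The function program gains a variable $\zeta \in C(\Omega)$, and \eqref{eq:cont_wv} becomes $w(A(s;\omega)) \ge \zeta(\omega) \ge v(t,\omega)$.

\begin{cor}
Suppose that $T$ is finite, that $\Omega_0, \Omega, S, X, X_u$ are nonempty and compact, that $f$ is Lipschitz, and that $c$ and $A$ are continuous. Then the shape programs satisfy $d^* = p^* = P^*$.
\end{cor}
\begin{proof}
The proof of Lemma \ref{lem:lower}, with a Dirac measure $\mu_s$ at the optimal $(s,\omega)$, gives $p^* \le P^*$. Inserting
\[ \inp{v}{\mu_p} \le \inp{\zeta}{\mu_p} = \inp{\zeta}{\mu_s} \le \inp{w \circ A}{\mu_s} = \inp{w}{\eta} \]
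into \eqref{eq:weak} gives $d^* \le p^*$. For $\gamma < P^*$, take $w(x) = c(x;X_u)$ and $\zeta(\omega) = \min_{s \in S} w(A(s;\omega))$. The function $\zeta$ is continuous, and $\zeta(\omega(t \mid z)) > \gamma$ for all admissible pairs. These are the only properties of $w$ that were used to construct \eqref{eq:v}. The same formula with $(\Omega_0, \Omega, \zeta)$ in place of $(X_0, X, w)$ therefore gives a feasible $v$, and so $P^* \le d^*$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Every strict lower bound on the distance of closest approach is certified by a product of cutoffs around finitely many trajectories. This one construction closes both the relaxation gap and the duality gap of the programs in \cite{miller}, and the theorems of Weierstrass and Putinar carry the result to the SDP hierarchy. The argument relies on each initial point having a single trajectory. It does not directly cover dynamics with time-dependent uncertainty, where a similarly short proof would be of interest.

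\end{document}
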